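\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathrm{i}}
\newcommand{\tO}{\widetilde O}

\begin{document}
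\title[The Crawford number and precision]{The Crawford number in bit complexity nearly linear in the precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that $b$ bits of the Crawford number of an $n\times n$ matrix of unit norm can be computed deterministically in $\tO(n^\omega b)$ bit operations, once the input is read. Up to logarithmic factors, this is the cost of one matrix product at the same precision. The method solves any semidefinite program, given a strictly feasible point and a bound on the feasible region, in time polynomial in the dimension and nearly linear in the bit size of the entries and in $b$.
\end{abstract}
\maketitle

\section{Introduction}

The Rayleigh quotients of a matrix $C\in\C^{n\times n}$ form its \emph{numerical range}
\[
\W(C)=\{\x^*C\x \ : \ \x\in\C^n,\ \|\x\|=1\}.
\]
This set is compact, and it is convex by the Toeplitz--Hausdorff theorem. Its distance from the origin,
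\[
\chi(C)=\min\{|z| \ : \ z\in\W(C)\},
\]
is the \emph{Crawford number} of $C$. The distance from any other point $c$ equals $\chi(C-cI)$.

Stewart \cite{Ste} used $\chi(C)$ to bound perturbations of definite generalized eigenvalue problems. Friedland and Vinzant \cite[Theorem 1]{FV} expressed it as the value of a semidefinite program (SDP). Write $C=A+\bi B$ with $A,B$ Hermitian. After its three scalar variables are eliminated, their program reads
\begin{equation}\label{FV}
\chi(C)=\min\left\{\sqrt{\langle A,X\rangle^2+\langle B,X\rangle^2} \ : \ X\succeq0,\ \tr X=1\right\}.
\end{equation}
Using the general bounds of \cite{GLS,dKV}, they deduced that the bit complexity of approximating $\chi(C)$ within $\varepsilon$ is polynomial in the input size and $|\log\varepsilon|$ \cite[Theorem 3]{FV}.

Our aim is to solve \eqref{FV} and its dual at essentially the cost of one matrix product. Below, $\omega$ is any admissible exponent of matrix multiplication and $\tO$ hides logarithmic factors.

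\begin{theorem}\label{main}
Let $C=A+\bi B\in\Q[\bi]^{n\times n}$ have entries of bit size at most $L$, where $A,B$ are Hermitian. Let $b\in\N$ and $\varepsilon=2^{-b}\|C\|_F$. A deterministic algorithm finds, in
\[
\tO(n^\omega b+n^2L)
\]
bit operations, a number $t\in\Q$, a vector $\y\in\Q^2$ with $\|\y\|\le1$, and a nonzero $\x\in\Q[\bi]^n$ such that
\begin{equation}\label{sandwich}
t\ \le\ \lambda_{\min}(y_1A+y_2B)\ \le\ \chi(C)\ \le\ \frac{|\x^*C\x|}{\x^*\x}\ \le\ t+\varepsilon .
\end{equation}
\end{theorem}

No eigenvalue gap or nondegeneracy is assumed. The proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:further} treats relative error and general semidefinite programs.

The earlier worst-case bounds from convex optimization are at least quadratic in $b$. They allow a number of iterations that grows at least linearly in $b$, each on numbers with at least $b$ bits. For \eqref{FV}, the best approach of this kind that we know is a cutting plane method on the dual \cite{LSW} with stable fast linear algebra \cite{DDH}, which gives at best $\tO(n^\omega b^2)$. Recent interior point methods such as \cite{SZ} improve the dependence of the arithmetic cost on the dimension. The subspace method of \cite{KLV} converges superlinearly, but that guarantee is local. One can also eliminate variables, as in \cite{PK}, and refine a root of the resulting polynomial \cite{PT}. This is nearly linear in $b$, but the polynomial has about $n^2$ coefficients of about $n^2\min(L,b)$ bits each. It is preferable to Theorem~\ref{main} only when $b/L$ exceeds a power of $n$. At the other extreme, methods whose cost is a power of $1/\varepsilon$ can be cheaper when $b=O(\log n)$.

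Our algorithm also takes about $b$ steps. After each step it changes coordinates, both in the variables and in the matrix, so that the next step can be chosen from $O(\log n)$ leading bits of the transformed data. Rescaling after each step goes back to Karmarkar \cite{Kar}; see \cite{Ali} for the semidefinite case and \cite{GSW,MAST} for the related idea of iterative refinement. We then obtain the leading bits by the recursion of the Lehmer--Knuth--Sch\"onhage algorithm for greatest common divisors \cite{Sch}, which has also been used for lattice reduction \cite{NSV}. The main point is Lemma~\ref{step}: a step chosen from truncated data restores the normalization of the \emph{exact} program, with no loss in the constants.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For Hermitian matrices, $\langle F,G\rangle=\tr(FG)$, and $F\succeq G$ means that $F-G$ is positive semidefinite. The set of $n\times n$ Hermitian matrices $X\succeq0$ of trace one is $\D_n$. The closed unit ball of $\R^d$ is $\B$.

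Fix $\omega>2$ such that a bilinear algorithm over $\Q$ multiplies $n\times n$ matrices in $O(n^\omega)$ operations. One may take $\omega=2.372$ \cite{ADV}, or any $\omega>9/4$ according to the preprint \cite{OAI}. The symbol $\tO(T)$ stands for $O(T\log^c(2T))$ with a constant $c$.

A complex number is \emph{dyadic of length $p$} if its real and imaginary parts are integer multiples of $2^{-p}$ of absolute value at most $2^p$. We use the following standard consequences of fast integer multiplication. The exact product of two $n\times n$ matrices with such entries costs $\tO(n^\omega p)$ bit operations. Quotients and square roots to $p$ bits cost $\tO(p)$. Exact linear algebra on a $d\times d$ rational matrix with $p$-bit entries costs $d^{O(1)}\tO(p)$.

\section{Normalized programs and fast computability of $\chi(C)$}

\subsection{Normalized programs}
Fix $d\ge2$ and $N\ge1$, and put
\[
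R=9(d+1)^2,\qquad \sigma=64(d+1)^2 .
\]
A \emph{program} is a pair $P=(M,\ell)$, where $M$ is an affine map from $\R^d$ to the $N\times N$ Hermitian matrices and $\ell:\R^d\to\R$ is affine. Its feasible region and value are
\[
K(P)=\{\z \ : \ M(\z)\succeq0,\ \ell(\z)\ge0\},\qquad \val(P)=\sup_{\z\in K(P)}\ell(\z).
\]
Write
\[
F(\z)=\diag(M(\z),\ell(\z))=F_0+z_1F_1+\dots+z_dF_d .
\]
The entries of $F_0,\dots,F_d$ are the \emph{coefficients} of $P$. We let $\dist(P,P')$ be the largest modulus of a difference of corresponding coefficients. We call $P$ \emph{normalized} if
\begin{equation}\label{normal}
\tfrac12I\preceq F_0\preceq4I\qquad\text{and}\qquad \B\subseteq K(P)\subseteq R\B .
\end{equation}

\begin{lemma}\label{bounds}
If $P$ is normalized and $\|\bu\|=1$, then
\[
\Big\|\sum_{i=1}^d u_iF_i\Big\|\le4\qquad\text{and}\qquad \lambda_{\max}\Big(\sum_{i=1}^d u_iF_i\Big)\ge\frac1{2R}.
\]
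Hence the coefficients of $P$ have modulus at most $4$, we have $\|F(\z)\|\le\sigma-1$ on $R\B$, and $\frac12\le\val(P)\le\sigma$.
\end{lemma}
\begin{proof}
The first inequality follows from $F(\pm\bu)\succeq0$ and $F_0\preceq4I$. The point $-R\bu$ is not interior to $K(P)$, so $F_0-R\sum u_iF_i$ is not positive definite. Since $F_0\succeq\frac12I$, this gives the second inequality. The remaining claims follow from $4(R+1)\le\sigma-1$ and $\ell(0)\ge\frac12$.
\end{proof}

A \emph{substitution} $\Phi=(G,\varphi,\alpha,\beta)$ consists of an invertible $G\in\C^{N\times N}$, an invertible affine map $\varphi$ of $\R^d$, and numbers $\alpha>0$, $\beta\ge0$. It acts on programs by
\[
\Phi P=\big(G^*(M\circ\varphi)G,\ \alpha\,(\ell\circ\varphi)-\beta\big).
\]
Thus $\Phi$ discards the points where $\ell<\beta/\alpha$ and changes coordinates. As long as some feasible point remains,
\begin{equation}\label{action}
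K(\Phi P)=\varphi^{-1}\big(K(P)\cap\{\ell\ge\beta/\alpha\}\big),\qquad \val(\Phi P)=\alpha\val(P)-\beta .
\end{equation}
Applying $\Phi_1$ and then $\Phi_2$ is the same as applying their \emph{product}
\begin{equation}\label{product}
(G_1G_2,\ \varphi_1\circ\varphi_2,\ \alpha_1\alpha_2,\ \alpha_2\beta_1+\beta_2).
\end{equation}

\begin{example}[$d=N=2$]
The program $P$ given by
\[
M(\z)=\begin{bmatrix}2&z_1\\z_1&1-z_2\end{bmatrix},\qquad \ell(\z)=1+z_2
\]
is normalized and has value $2$. The feasible points with $\ell\ge2-2\cdot4^{-j}$ form a thin parabolic cap. A change of order $4^{-j}$ in the coefficients can remove this cap entirely. Now take
\[
G=\diag(1,2^j),\quad \varphi(\z)=\big(2^{-j}z_1,\ 1-4^{-j}(1-z_2)\big),\quad \alpha=4^j,\quad \beta=2\cdot4^j-2 .
\]
Then $\varphi$ maps $K(P)$ onto the cap and $\Phi P=P$. In the new coordinates, a bounded number of bits describes the cap to constant relative accuracy, for every $j$.
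\end{example}

\subsection{One step at low precision}
We use the algorithmic L\"owner--John theorem \cite[Theorem 4.6.1]{GLS} in the following form. Let $Q$ be a closed convex set with $\frac14\B\subseteq Q\subseteq R\B$, given by a separation oracle. The ellipsoid method finds a rational vector $\ba$ and a rational positive definite matrix $SS^\top$ such that
\[
\ba+S\B\subseteq Q\subseteq\ba+\kappa S\B,\qquad \kappa=(d+1)\sqrt d .
\]
It makes $d^{O(1)}$ oracle calls, at points of bit size $d^{O(1)}$. It reads $d^{O(1)}$ bits of each normalized separating vector and performs $d^{O(1)}$ further bit operations.

Take $S$ to be the Cholesky factor. Its singular values lie in $[1/(4\kappa),R]$. So in $d^{O(1)}$ bit operations we can find $\ba'$ and $S'$, dyadic of length $O(\log d)$, with $\|S^{-1}(\ba'-\ba)\|\le\frac18$ and $\|S^{-1}S'-\frac12I\|\le\frac18$. Since $\frac18+\frac58\le1$ and $\frac83(\kappa+\frac18)\le R/3$, the map $\varphi(\z)=\ba'+S'\z$ satisfies
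\begin{equation}\label{john}
\varphi(\B)\subseteq Q\subseteq\varphi\big(\tfrac R3\B\big).
\end{equation}

\begin{lemma}\label{step}
There are an integer $p=\Theta(\log(Nd))$ and a deterministic algorithm with the following property. Its input is a program $\widetilde P$, dyadic of length $2p+1$, with $\dist(\widetilde P,P)\le2^{-p}$ for some normalized program $P$. In $d^{O(1)}\tO(N^\omega)$ bit operations it returns a substitution $\Phi=(G,\varphi,\alpha,\alpha/4)$, dyadic of length $p$, such that $\Phi P$ is normalized and
\begin{equation}\label{lip}
\dist(\Phi P',\Phi P'')\le2^p\dist(P',P'')\quad\text{for all programs }P',P''.
\end{equation}
\end{lemma}
\begin{proof}
Put
\[
E(\z)=\diag\big(M(\z),\ell(\z)-\tfrac14\big),\qquad K'=\{\z \ : \ E(\z)\succeq0\},
\]
and define $\widetilde E$ in the same way from $\widetilde P=(\widetilde M,\tilde\ell)$. We require $2^{-p}(N+1)(1+dR)\le2^{-8}$. Then $\|E\|\le\sigma$ and $\|\widetilde E-E\|\le2^{-8}$ on $R\B$.

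We first construct $\varphi$. Choose an even integer $q=O(\sigma\log(2N))$ with $(N+1)^{1/q}\le1+1/(32\sigma)$. Let
\[
h(\z)=\tr\big((\sigma I-\widetilde E(\z))^q\big),\qquad Q=\big\{\z\in R\B \ : \ h(\z)\le(\sigma-\tfrac1{16})^q\big\}.
\]
The polynomial $h$ is convex, being the $q$th power of a Schatten norm of an affine map. We claim that
\begin{equation}\label{QK}
\tfrac14\B\subseteq\tfrac12K'\subseteq Q\subseteq K'.
\end{equation}
For $\z\in\B$ we have $\ell(\z/2)\ge\ell(0)/2\ge\frac14$, which gives the first inclusion. Next let $\z\in K'$. Since $E(0)\succeq\frac14I$, we have $\frac18I\preceq E(\z/2)\preceq\sigma I$. Therefore
\[
h(\z/2)^{1/q}\le\Big(1+\frac1{32\sigma}\Big)\Big(\sigma-\frac18+2^{-8}\Big)\le\sigma-\frac1{16},
\]
which gives the second inclusion. Finally, $\z\in Q$ implies $\|\sigma I-\widetilde E(\z)\|\le\sigma-\frac1{16}$, so
\begin{equation}\label{inside}
\tfrac1{16}I\preceq\widetilde E(\z)\preceq2\sigma I\qquad(\z\in Q).
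\end{equation}
In particular $E(\z)\succeq0$, which gives the third inclusion.

A point outside $R\B$ is separated from $Q$ by its own direction. A point of $R\B\setminus Q$ is separated by the gradient of $h$, whose coordinates are $-q\langle\widetilde F_i,(\sigma I-\widetilde E(\z))^{q-1}\rangle$. At a point of bit size $d^{O(1)}$, we compute $h$ and its gradient exactly by repeated squaring. After denominators are cleared, all numbers have $d^{O(1)}\log^2(2N)$ bits. Hence we obtain $\varphi$ satisfying \eqref{john} in $d^{O(1)}\tO(N^\omega)$ bit operations. If $\z\in K'$, then both $\z/2$ and $0$ lie in $Q$, and
\[
\varphi^{-1}(\z)=2\varphi^{-1}(\z/2)-\varphi^{-1}(0)\in R\B .
\]
Together with \eqref{john} and \eqref{QK}, this shows that
\begin{equation}\label{round}
\B\subseteq\varphi^{-1}(K')\subseteq R\B .
\end{equation}

We next construct $G$ and $\alpha$. Let $\z_0=\varphi(0)\in Q$ and $H=\widetilde M(\z_0)$. By \eqref{inside}, the spectrum of $H$ lies in $[\frac1{16},2\sigma]$. On this interval,
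\[
x^{-1/2}=\frac1{2\sqrt\sigma}\sum_{j\ge0}4^{-j}\binom{2j}j\Big(1-\frac x{4\sigma}\Big)^j .
\]
The terms are positive, $4^{-j}\binom{2j}j\le1$, and $\sqrt\sigma$ is an integer. So a partial sum $g$ of degree $O(\sigma\log\sigma)$ is a rational polynomial with $\frac34\le xg(x)^2\le1$ on the interval. Compute $G_0=g(H)$ exactly, at cost $d^{O(1)}\tO(N^\omega)$. Then $\|G_0\|\le4$ and $\frac34I\preceq G_0HG_0\preceq I$. Round $G_0$ to a matrix $G$, dyadic of length $O(\log(Nd))$, with $\|G-G_0\|\le1/(200\sigma)$. Then $\|G\|\le5$ and
\[
\|G^*M(\z_0)G-G_0HG_0\|\le25\cdot2^{-8}+\frac{9\cdot2\sigma}{200\sigma}<\frac14 .
\]
Thus $\frac12I\preceq G^*M(\z_0)G\preceq4I$, and $G$ is invertible.

Let $\alpha$ be the integer power of $2$ with $1\le\alpha(\tilde\ell(\z_0)-\frac14)<2$. By \eqref{inside}, $1/(2\sigma)\le\alpha\le32$. Hence $\frac78\le\alpha(\ell(\z_0)-\frac14)\le\frac{17}8$. These bounds, with \eqref{action} and \eqref{round}, show that $\Phi P$ is normalized.

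The entries of $\Phi$ are dyadic of length $O(\log(Nd))$, with a constant that does not depend on $p$. The map $P'\mapsto\Phi P'$ is affine, and its Lipschitz constant for $\dist$ is $(Nd)^{O(1)}$. So all requirements hold when $p$ is a large enough multiple of $\lceil\log(Nd)\rceil$.
\end{proof}

\subsection{Many steps}
Applying each step to the full data would cost one high-precision matrix product per step. The next lemma avoids this.

\begin{lemma}\label{many}
Let $k$ be a power of $2$. Let $\widetilde P$ be dyadic of length $2kp+1$, with $\dist(\widetilde P,P)\le2^{-2kp}$ for some normalized $P$. From $\widetilde P$ one can compute, in $d^{O(1)}\tO(N^\omega k)$ bit operations, a product $\Phi=(G,\varphi,\alpha,\beta)$ of $k$ substitutions returned by Lemma~\ref{step} such that $\Phi P$ is normalized and
\begin{equation}\label{progress}
\val(\Phi P)\le\alpha\,e^{-k/(4\sigma)}\val(P).
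\end{equation}
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=1$, apply Lemma~\ref{step}. Since $\val(P)\le\sigma$, we have
\[
\val(\Phi P)=\alpha\big(\val(P)-\tfrac14\big)\le\alpha\big(1-\tfrac1{4\sigma}\big)\val(P).
\]

Let $k\ge2$. Write $[P']$ for the program obtained from $P'$ by rounding real and imaginary parts to the nearest multiples of $2^{-kp-1}$, keeping the matrices Hermitian. Then $\dist([P'],P')\le2^{-kp-1}$. The algorithm is as follows.
\begin{enumerate}
\item Call the algorithm with $k/2$ on $[\widetilde P]$, obtaining $\Phi_1$.
\item Compute $\Phi_1\widetilde P$ exactly.
\item Call the algorithm with $k/2$ on $[\Phi_1\widetilde P]$, obtaining $\Phi_2$.
\item Return the exact product \eqref{product}.
\end{enumerate}
The first call is valid because $\dist([\widetilde P],P)\le2^{-2kp}+2^{-kp-1}\le2^{-kp}$. Hence $\Phi_1P$ is normalized. Using \eqref{lip} $k/2$ times gives
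\[
\dist([\Phi_1\widetilde P],\Phi_1P)\le2^{kp/2}\,2^{-2kp}+2^{-kp-1}\le2^{-kp}.
\]
So the second call is valid for the normalized program $\Phi_1P$. In both calls the input has coefficients of modulus at most $5$ by Lemma~\ref{bounds}, and so it has length $kp+1$, as required. It follows that $\Phi P=\Phi_2(\Phi_1P)$ is normalized. The two instances of \eqref{progress} combine to give \eqref{progress} for $\Phi$.

A product of at most $k$ substitutions of length $p$ has length $O(kp)$. Steps (2) and (4) therefore consist of $O(d)$ matrix products and $d^{O(1)}N^2$ scalar operations on numbers of length $O(kp)$. The cost satisfies
\[
T(k)\le2T(k/2)+d^{O(1)}\tO(N^\omega k),\qquad T(1)=d^{O(1)}\tO(N^\omega).
\]
Summing over the $1+\log_2k$ levels proves the lemma.
\end{proof}

\subsection{An exact dual solution}
Lemma~\ref{many} already suffices to approximate a value. To recover the matrix $X$ in \eqref{FV}, we need a dual solution of the final program. It must be exactly feasible, but its value may be crude.

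\begin{lemma}\label{dual}
Let $P=(M,\ell)$ be normalized and dyadic of length $s$. In $d^{O(1)}\tO(N^\omega s)$ bit operations one can find $Y\succeq0$ such that $\langle M(\z),Y\rangle+\ell(\z)$ is independent of $\z$ and is at most $400dR$. The matrix $Y$ is given as a nonnegative rational combination of $d^{O(1)}$ matrices $UU^*$, with $U\in\Q[\bi]^{N\times N}$.
\end{lemma}
\begin{proof}
For a Hermitian matrix $W$ of order $N+1$, put $\ba(W)=(\langle F_i,W\rangle)_{i=1}^d$. By Lemma~\ref{bounds}, $\|\ba(W)\|\le4$ on $\D_{N+1}$. All matrices $W$ below are block diagonal, with blocks of orders $N$ and $1$.

Given $\bu\in\Q^d$, we first find $W_{\bu}\in\D_{N+1}$ with
\begin{equation}\label{oracle}
\bu^\top\ba(W_{\bu})\ge\|\bu\|/(4R).
\end{equation}
We may assume $\bu\ne0$. Put $S=\sum u_iF_i/\|\bu\|$ and $\theta=1/(12R)$. Let $H\succ0$ be a block diagonal approximation to $5I+S$ within $\theta$, dyadic of length $O(\log(Nd))$. Set $W_{\bu}=H^{2q}/\tr H^{2q}$. The power mean inequality gives
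\[
\langle H,W_{\bu}\rangle\ge\Big(\frac{\tr H^{2q}}{N+1}\Big)^{1/(2q)}\ge(N+1)^{-1/(2q)}\lambda_{\max}(H)\ge\lambda_{\max}(H)-\theta
\]
for a suitable integer $q=O(R\log(2N))$. Hence $\langle S,W_{\bu}\rangle\ge\lambda_{\max}(S)-3\theta$, and \eqref{oracle} follows from Lemma~\ref{bounds}.

We now use Blackwell's approachability argument \cite{Bla}. Let $\be\in\Q^d$ have norm $1/(4R)$. Define $\bu_0=0$ and $\bu_{j+1}=\bu_j+\be-\ba(W_{\bu_j})$. By \eqref{oracle}, $\|\bu_{j+1}\|^2\le\|\bu_j\|^2+25$. With $J=(160dR)^2$, the average $\overline W$ of $W_{\bu_0},\dots,W_{\bu_{J-1}}$ therefore satisfies
\[
\|\be-\ba(\overline W)\|=\frac{\|\bu_J\|}J\le\frac5{\sqrt J}=\frac1{32dR}.
\]
Let $W_i^\pm$ be these averages for $\be=\pm\be_i/(4R)$, where $\be_1,\dots,\be_d$ is the standard basis. Let $D_\pm$ be the $d\times d$ matrix with columns $\pm4R\,\ba(W_i^\pm)$. Then $\|D_\pm-I\|_\infty\le\frac18$ in the maximum row sum norm.

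Put $W_0=\diag(0,\dots,0,1)$ and $\one=(1,\dots,1)^\top$, and solve exactly the system
\[
D_+\bw=32R\,D_-\one-4R\,\ba(W_0).
\]
We have $\|\bw-32R\one\|_\infty\le\frac87(8R+16R)<32R$, so $0<w_i<64R$. The matrix
\[
W=W_0+\sum_{i=1}^d\big(w_iW_i^++32R\,W_i^-\big)
\]
is positive semidefinite, and it satisfies $\ba(W)=0$ and $\tr W\le100dR$. Its last diagonal entry $\mu$ is at least $1$. Write $W=\mu\diag(Y,1)$. Then for all $\z$,
\[
\langle M(\z),Y\rangle+\ell(\z)=\langle F_0,W\rangle/\mu\le400dR .
\]

There are $2dJ=d^{O(1)}$ matrices $W_{\bu}$, and each is a positive multiple of the square of a Hermitian matrix $H^q$. Because $H$ is rounded, $H^q$ has length $d^{O(1)}\log^2(2N)$, whatever the bit size of $\bu$. Hence all numbers above have $d^{O(1)}(s+\log^2(2N))$ bits. This gives the stated cost and the stated form of $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}
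We first solve the version of \eqref{FV} with any number of matrices and an additional linear term.

\begin{theorem}\label{joint}
Let $A_0,\dots,A_m\in\Q[\bi]^{n\times n}$ be Hermitian, with $m\ge1$ and entries of bit size at most $L$. Put $A(\y)=A_0+\sum_{i=1}^m y_iA_i$ and $\varepsilon=2^{-b}\max_i\|A_i\|_F$. In $(2m)^{O(1)}\tO(n^\omega b+n^2L)$ bit operations, a deterministic algorithm finds rational $t$, $\y$ and $X\in\D_n$ with $\|\y\|\le1$ and
\begin{equation}\label{gap}
t\ \le\ \lambda_{\min}(A(\y))\ \le\ \langle A_0,X\rangle+\Big(\sum_{i=1}^m\langle A_i,X\rangle^2\Big)^{1/2}\ \le\ t+\varepsilon .
\end{equation}
The matrix $X$ is given as a nonnegative rational combination of $(2m)^{O(1)}n$ matrices $\mathbf v\mathbf v^*$ with $\mathbf v\in\Q[\bi]^n$.
\end{theorem}
\begin{proof}
The third term of \eqref{gap} equals $\max_{\|\y\|\le1}\langle A(\y),X\rangle$, so the middle inequality always holds. We may assume that some $A_i$ is nonzero.

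Perturbing the $A_i$ by a total of $\delta$ in norm changes each of the two middle terms by at most $\delta$, uniformly in $\y$ and $X$. We may therefore scale by a power of $2$ and round the entries, decreasing $t$ by the rounding error at the end. This costs $\tO(mn^2(L+b))$. It leaves the case where $\sum_i\|A_i\|\le1$, the $A_i$ are dyadic of length $O(b')$, and the allowed error is $2^{-b'}$, with $b'=b+\Theta(\log(2mn))$.

Let $d=m+1$ and $N=n+m+1$. For $\z\in\R^d$, put $\y=\frac12(z_1,\dots,z_m)^\top$ and $\tau=\frac12z_d-2$. Define $P=(M,\ell)$ by
\[
M(\z)=\diag\left(A(\y)-\tau I_n,\ \begin{bmatrix}1&\y^\top\\ \y&I_m\end{bmatrix}\right),\qquad \ell(\z)=\tau+3 .
\]
The second block is positive semidefinite exactly when $\|\y\|\le1$, and in that case $\|A(\y)\|\le1$. We have $I\preceq F_0\preceq3I$. On $\B$ we have $\|\y\|\le\frac12$ and $-\frac52\le\tau\le-\frac32$, so $\B\subseteq K(P)$. On $K(P)$ we have $\|\y\|\le1$ and $-3\le\tau\le1$, so $K(P)\subseteq7\B$. Thus $P$ is normalized.

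Choose a power of two $k=O(\sigma b')$ such that $P$ has length at most $2kp+1$ and
\[
3200\,dR\,e^{-k/(4\sigma)}\le2^{-b'} .
\]
Apply Lemma~\ref{many} with $\widetilde P=P$ to obtain $\Phi=(G,\varphi,\alpha,\beta)$. Since $\val(P)\le4$ and $\val(\Phi P)\ge\frac12$, inequality \eqref{progress} gives
\begin{equation}\label{alpha}
400dR/\alpha\le3200\,dR\,e^{-k/(4\sigma)}\le2^{-b'} .
\end{equation}
Put $t=\beta/\alpha-3$. As $0\in K(\Phi P)$, the point $\varphi(0)$ lies in $K(P)$ and has $\tau\ge t$. Its vector $\y$ satisfies $\|\y\|\le1$ and the first inequality of \eqref{gap}.

Compute $\Phi P$ exactly; it has length $O(kp)$. Apply Lemma~\ref{dual} to it, obtaining a matrix $Y$ and a constant $c\le400dR$. Put $Z=GYG^*/\alpha\succeq0$. Since $\varphi$ is onto,
\[
\langle M(\z),Z\rangle+\ell(\z)=(\beta+c)/\alpha\qquad\text{for all }\z\in\R^d .
\]
Let $X$ and $Z'$ be the diagonal blocks of $Z$ of orders $n$ and $m+1$. The last identity says that, for all $\y$ and $\tau$,
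\[
\langle A(\y),X\rangle+\tau(1-\tr X)+\left\langle\begin{bmatrix}1&\y^\top\\ \y&I_m\end{bmatrix},Z'\right\rangle=t+\frac c\alpha .
\]
The coefficient of $\tau$ must vanish, so $X\in\D_n$. For $\|\y\|\le1$, the third summand is nonnegative. Hence $\langle A(\y),X\rangle\le t+2^{-b'}$ by \eqref{alpha}, which is the last inequality of \eqref{gap}. The cost and the form of $X$ follow from Lemmas~\ref{many} and~\ref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The two middle inequalities of \eqref{sandwich} hold for all $\x\ne0$ and $\|\y\|\le1$. By scaling and rounding as above, we may assume that $\|A\|,\|B\|\le1$, that $A,B$ are dyadic of length $O(b+\log n)$, and that the allowed error $\varepsilon\le1$ is a power of $2$ with $\log(1/\varepsilon)=O(b+\log n)$. Theorem~\ref{joint}, applied to $(A_0,A_1,A_2)=(0,A,B)$, gives $t$, $\y$ and $X\in\D_n$ with
\[
t\le\lambda_{\min}(y_1A+y_2B),\qquad |\tr(CX)|\le t+\varepsilon/2 .
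\]
It remains to replace $X$ by a matrix of rank one. We apply the standard rank reduction step \cite{Pat} to pairs of columns in parallel.

Let $\xi$ be a small power of $2$, to be fixed below. Taking approximate square roots of the weights in $X$, we obtain a matrix $V$ with $O(n)$ columns, dyadic of length $O(\log(n/\xi))$, such that
\[
|\tr(V^*HV)-\langle H,X\rangle|\le\xi\qquad\text{for }H\in\{I,A,B\}.
\]
Add zero columns so that their number is a power of $2$, and split $V$ into $n\times2$ blocks $V_j$. All the $2\times2$ matrices $V_j^*HV_j$ are found with $O(1)$ matrix products of order $O(n)$.

The $2\times2$ Hermitian matrices form a real space of dimension four. So exact linear algebra yields a nonzero Hermitian $D_j$ orthogonal to the three matrices $V_j^*HV_j$. Let $\lambda_j$ be an eigenvalue of $D_j$ of largest modulus. Then $I-D_j/\lambda_j$ is singular, positive semidefinite, and of norm at most $2$. Write it as $\ba_j\ba_j^*$. For the three matrices $H$,
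\[
(V_j\ba_j)^*H(V_j\ba_j)=\tr(V_j^*HV_j).
\]
We compute $\tilde\ba_j$, dyadic of length $O(\log(1/\xi))$, with $\|\tilde\ba_j\tilde\ba_j^*-\ba_j\ba_j^*\|\le\xi$. To do so, scale $D_j$ to norm between $1$ and $4$, and approximate $I-D_j/\lambda_j$ within a small multiple of $\xi^2$. If both diagonal entries are below $\xi/4$, take $\tilde\ba_j=0$. Otherwise divide the column with the larger diagonal entry by the square root of that entry, and round.

Replace each $V_j$ by the single column $V_j\tilde\ba_j$. This halves the number of columns, adds $O(\log(1/\xi))$ to the length, and changes each $\tr(V^*HV)$ by at most $\xi\|V\|_F^2$. Taking $H=I$ shows that $\|V\|_F^2$ grows by a factor of at most $1+\xi$. After $O(\log(2n))$ rounds, a single vector $\x$ is left. If $\xi\log(2n)$ is small, it satisfies
\[
\x^*\x=1+O(\xi\log(2n)),\qquad \x^*C\x=\tr(CX)+O(\xi\log(2n)).
\]
Choose $\xi$ to be a small enough multiple of $\varepsilon/\log(2n)$. Then \eqref{sandwich} holds, and the rounds cost $\tO(n^\omega b)$ in total.
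\end{proof}

\subsection{Complexity results for relative error and general SDPs}\label{sec:further}
For integer input, the saving in precision becomes a polynomial saving in $n$. With a bound quadratic in the precision, the following argument would give the term $n^{\omega+4}L^2$ in place of $n^{\omega+2}L$.

\begin{corollary}
Let $C\in\Z[\bi]^{n\times n}$ have entries of bit size at most $L$. In $\tO(n^{\omega+2}L+n^\omega b)$ bit operations one can find $t\in\Q$ with $(1-2^{-b})\chi(C)\le t\le\chi(C)$.
\end{corollary}
\begin{proof}
We show that $\chi(C)>0$ implies $\chi(C)\ge\eta$, for an explicit $\eta=2^{-\tO(n^2L)}$. It then suffices to run Theorem~\ref{main} with error at most $2^{-b}\eta$ and return $\max(t,0)$.

After doubling $C$, we may assume that $A,B\in\Z[\bi]^{n\times n}$. If $\chi(C)>0$, a line separates $0$ strictly from $\W(C)$. After multiplying $C$ by a power of $\bi$, this means that $A+sB\succ0$ for some $s\in[-1,1]$. The polynomial $f(s)=\det(A+sB)$ has integer coefficients with $\tO(nL)$ bits. Let $s_0$ maximize $f$ on $\{s\in[-1,1] : A+sB\succeq0\}$. Then $A+s_0B\succ0$.

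If $s_0=\pm1$ or $f$ is constant, then $f(s_0)\ge1$. Otherwise $f'(s_0)=0$, and $f(s_0)$ is a nonzero root of the resultant $\operatorname{Res}_s(f'(s),w-f(s))$. This is a nonzero integer polynomial in $w$ whose coefficients have $\tO(n^2L)$ bits. Cauchy's bound gives $f(s_0)\ge2^{-\tO(n^2L)}$. In both cases,
\[
\sqrt2\,\chi(C)\ge\lambda_{\min}(A+s_0B)\ge\frac{f(s_0)}{\|A+s_0B\|^{n-1}}\ge2^{-\tO(n^2L)} .\qedhere
\]
\end{proof}

The polynomial bound in \cite{FV} comes from the general theorem of \cite{GLS,dKV} on semidefinite programs. Under the hypotheses used there, the dependence on the precision can also be made nearly linear.

\begin{theorem}\label{sdp}
Let $C_0,\dots,C_k$ be rational symmetric $n\times n$ matrices, let $c_1,\dots,c_k\in\Q$, and put
\[
\mathcal F=\{X\in\R^{n\times n} \ : \ X\succeq0,\ \langle C_i,X\rangle=c_i\text{ for }1\le i\le k\},\qquad p^\star=\min_{X\in\mathcal F}\langle C_0,X\rangle .
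\]
Suppose we are given a rational $X_0\in\mathcal F$ with $X_0\succ0$, and a rational $\rho>0$ with $\|X-X_0\|_F\le\rho$ on $\mathcal F$. Let all input numbers have bit size at most $L$. Then a rational $X\in\mathcal F$ with $\langle C_0,X\rangle\le p^\star+2^{-b}$ can be found deterministically in $(n+k)^{O(1)}\tO(L+b)$ bit operations.
\end{theorem}
\begin{proof}
By exact linear algebra, find an orthogonal basis $D_1,\dots,D_m$ of the symmetric matrices orthogonal to $C_1,\dots,C_k$, with $1\le\|D_i\|_F<2$. If $m=0$, return $X_0$. Otherwise put $X(\y)=X_0+\rho\sum y_iD_i$. Every element of $\mathcal F$ equals $X(\y)$ for some $\|\y\|\le1$.

Let $\gamma=\det X_0/(\tr X_0)^{n-1}$, so that $X_0\succeq\gamma I$. Let $\Gamma\ge1$ be a rational bound for $|\langle C_0,X(\y)\rangle|$ on the unit ball. All these numbers can be taken with $(n+k)^{O(1)}L$ bits. Define
\[
A(\y)=\frac{4\Gamma}\gamma\diag(X(\y),0)-\langle C_0,X(\y)\rangle I_{n+1},\qquad s(\y)=\max\{0,-\lambda_{\min}(X(\y))\}.
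\]
For $\|\y\|\le1$ and $s\ge s(\y)$, the matrix
\[
X(\y,s)=\frac{\gamma X(\y)+sX_0}{\gamma+s}
\]
lies in $\mathcal F$, and its objective value exceeds that of $X(\y)$ by at most $2\Gamma s/\gamma$. Taking $s=s(\y)$, we get
\begin{equation}\label{penalty}
\lambda_{\min}(A(\y))=-\langle C_0,X(\y)\rangle-\frac{4\Gamma}\gamma s(\y)\le-p^\star-\frac{2\Gamma}\gamma s(\y).
\end{equation}
The left side equals $-p^\star$ when $X(\y)$ is optimal.

Put $\varepsilon=2^{-b}$. Theorem~\ref{joint}, run with $b+(n+k)^{O(1)}L$ bits of precision, finds $\y$ in the unit ball with $\lambda_{\min}(A(\y))\ge-p^\star-\varepsilon/2$. By \eqref{penalty}, we have $\langle C_0,X(\y)\rangle\le p^\star+\varepsilon/2$ and $s(\y)\le\varepsilon\gamma/(4\Gamma)$. So $X(\y,\varepsilon\gamma/(4\Gamma))$ has the required properties.
\end{proof}

We do not prove that Theorem~\ref{main} is optimal, but its task includes solving positive definite linear systems. Let $2^{-b}I\preceq H\preceq I$ and $\|\bu\|\le1$, put $\delta=2^{-3b}$, and consider
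\[
C=I+\begin{bmatrix}H&-\delta\bu\\-\delta\bu^*&0\end{bmatrix}.
\]
The least eigenvalue of $C$ is $\chi(C)=1-s$, where $s=\delta^2\bu^*(H+sI)^{-1}\bu\in[0,2^{-5b}]$. Its eigenvector is $(\delta(H+sI)^{-1}\bu,1)$, and by interlacing the other eigenvalues are at least $1+2^{-b}$. Hence the vector $\x$ of Theorem~\ref{main}, computed with $O(b)$ bits of precision, determines $H^{-1}\bu$ within $2^{-b}$. For dense systems of this kind with $b$-bit entries, we know of no bound better than $\tO(n^\omega b)$. Our constants are large, and we make no claim that the algorithm competes with \cite{KLV} at machine precision.

\end{document}
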